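# Frontier estimation in the presence of measurement error with unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stochastic frontier model, the log-output of a firm equals a frontier function of its inputs, minus a nonnegative inefficiency, plus noise. Nonparametric methods for this model assume that the noise is known, normal, symmetric or small. We show that the shape of the frontier can be recovered without these assumptions. Suppose that the noise is independent of inputs and inefficiency, and that inefficiency can be arbitrarily close to zero at every input level. Then one cross-section identifies the frontier up to an additive constant. The noise law is arbitrary, and the inefficiency law may vary freely with the inputs.

For a frontier in a given Hölder class, and inefficiency densities that jump at zero and lie in a given Sobolev-type class of order $m\ge2$, we construct an estimator and a finite-sample confidence interval for the difference between two frontier values. Neither uses the noise law. The rate is at least $(\log n)^{-(m+1/2)}$ for every noise law. It is $(\log n)^{-3(m+1/2)/2}$ for normal noise and polynomial for ordinary smooth noise. For normal, Student, logistic and Laplace noise, among others, the estimator attains the minimax rate of the problem in which the noise law is known.

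**Key words:** blind deconvolution, stochastic frontier estimation, nonparametric identification, minimax rate

## 1 Introduction

Productivity analysis compares the output of a firm with the largest output attainable from the same inputs. Since Aigner et al. (1977), the usual model for noisy data has been, on the logarithmic scale,

$$Y_i=\theta(W_i)-U_i+V_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $W_i$ is the vector of inputs, $\theta$ the frontier, $U_i\ge0$ the inefficiency and $V_i$ the noise. Only the i.i.d. pairs $(W_i,Y_i)$ are observed. Elasticities, returns to scale and technology gaps between groups of firms are all determined by the differences

$$\Delta_0=\theta(w_1)-\theta(w_2).$$

A regression of $Y$ on $W$ does not recover $\Delta_0$ when mean inefficiency varies with the inputs. It cannot tell whether some firms produce more because their frontier is higher or because they waste less.

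One way to separate the two effects is a parametric or locally parametric law for $U$, as in Kumbhakar et al. (2007). Another is to let the frontier and the inefficiency depend on different variables; see Parmeter et al. (2024). Ben-Moshe and Genesove (2025) stress that the frontier remains meaningful with endogenous inputs when zero lies in the conditional support of $U$. They deal with noise through panel data and a parametric fit.

A second line of work leaves the law of $U$ free and restricts the noise. Neumann (1997), Goldenshluger and Tsybakov (2004) and Goldenshluger et al. (2006) estimate an endpoint or a jump under a known convolution. Hall and Simar (2002) let the noise variance tend to zero, and Florens et al. (2020) assume symmetry.

Our starting point is Kneip, Simar and Van Keilegom (2012), henceforth KSV. They take normal noise with unknown variance $\sigma^2(w)$, and a twice differentiable inefficiency density that jumps at zero and may depend on $w$. They estimate $\theta(w)$ at the rate $(\log n)^{-3/2}$, and point out that their identification rests on normality.

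We show that, when all firms face the same noise law, a distributional assumption is needed only for the intercept of the frontier. The main results are as follows.

1. If $V$ is independent of $(W,U)$ and zero lies in every conditional support of $U$, then $\Delta_0$ is identified. The noise may be skewed or discrete, it may have no moments, and its characteristic function may vanish outside a small interval.
2. Under the smoothness, jump and design conditions of Section 3, a single estimator adapts to the unknown noise. Its error is bounded in terms of a logarithmic integral of the noise characteristic function. With two derivatives, the rate for $\Delta_0$ is at least $(\log n)^{-5/2}$ for *every* noise law, which is faster than the rate KSV obtain under normality. An associated confidence interval is valid at every sample size and has length of the same order.
3. For band-limited, supersmooth and ordinary smooth noise, under the regularity conditions of Theorem 3.4, knowing the noise law would not improve the rate.

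We also treat the model

$$Y=\theta(W)-U+V+\sigma(W)Z, \tag{1.2}$$

where $Z$ is standard normal and $V$, $Z$ and $(W,U)$ are independent. It contains both (1.1) and the model of KSV. We prove identification and logarithmic rates for $\Delta_0$ in this model too.

Several of our tools are borrowed. Eliminating a factor common to two convolutions by cross-multiplication is the cross-relation method of blind channel identification (Xu et al., 1995). It is classical that a law on a half-line is determined, among such laws, by its characteristic function near zero. Continuation from a neighborhood of zero is used in deconvolution by Meister (2007). It is also used by Gassiat et al. (2022) and Capitao-Miniconi et al. (2023), for multivariate signals and unknown noise with independent components. Lemma 5.3 is a form of the Carleman–Goluzin–Krylov formula (see Aizenberg, 1993). We are not aware of earlier versions of results 1–3.

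Section 2 defines the estimators, Section 3 states the results, and Section 4 gives examples. All proofs are in Section 5.

## 2 Estimation procedure

### 2.1 Estimation under a simplified model

Fix an integer $m\ge2$ and a bound $B\ge2$. Let $\mathcal F$ be the set of probability densities $f$ on $[0,\infty)$ that have $m$ weak derivatives on $(0,\infty)$ and satisfy

$$f(0)\ge 1/B,\qquad \|f'\|_1\le B,\qquad \|f^{(j)}\|_2\le B\quad(0\le j\le m).$$

This set is convex, and its members are bounded by $B$. KSV work with the density $h$ of $e^{-U}$. If $h\in C^m[0,1]$ and $h(1)>0$, then $f(u)=e^{-u}h(e^{-u})$ belongs to $\mathcal F$ for some $B$.

For $\eta\ge0$, let $\mathcal A_\eta$ be the convex hull of the functions

$$s\mapsto(1+s)\,e^{-sD}\int_0^\infty e^{-su}f(u)\,du,\qquad f\in\mathcal F,\quad 0\le D\le\eta,$$

defined for $\operatorname{Re}s\ge0$. The shifts $D$ will absorb the local variation of the frontier in Section 2.2.

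Suppose first that we have three samples of size $N$. Sample 1 is drawn at $W=w_1$. Sample 2 and an independent pilot sample, numbered 0, are drawn at $W=w_2$. Let $\psi$ be the characteristic function of $V$. The characteristic function of $Y$ in sample $j$ is

$$\varphi_j(t)=e^{it\theta_j}\,\psi(t)\,\frac{p_j(it)}{1+it},\qquad p_j\in\mathcal A_\eta,\quad \theta_0=\theta_2,\quad \theta_1-\theta_2=\Delta_0. \tag{2.1}$$

Consequently

$$e^{-it\Delta_0}\varphi_1(t)p_2(it)-\varphi_2(t)p_1(it)=0. \tag{2.2}$$

The noise law does not appear in this equation. We fit it to the empirical characteristic functions $\widehat\varphi_j$ on an interval $[-T,T]$.

The pilot sample determines both $T$ and the norm used for the fit. For an integer $T\ge1$, $|x|\le1$ and $\operatorname{Re}z>0$, put

$$\Gamma(x)=\sqrt N\,T^{1-m}\widehat\varphi_0(Tx),\qquad J(N,T)=\int_{-1}^1\log_+|\Gamma(x)|\,dx,$$

$$G(z)=\exp\Big\{\frac1\pi\int_{-1}^1\frac{\log_+|\Gamma(x)|}{z-ix}\,dx\Big\}.$$

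The boundary values of $G$ satisfy $|G(ix)|=\max(1,|\Gamma(x)|)$ almost everywhere on $[-1,1]$. Set $\chi(x)=G(ix)/\Gamma(x)$ where $|\Gamma(x)|>1$, and $\chi(x)=0$ elsewhere, so that $|\chi|\le1$. Writing $\|\cdot\|$ for the norm of $L^2[-1,1]$, define

$$\|\rho\|_\chi=\|\rho\|+\sqrt T\sum_{k\ge0}2^{-k}\Big|\int_{-1}^1\rho(x)\chi(x)x^k\,dx\Big|.$$

The factor $\chi$ compensates for the unknown phase of $\psi$. In the integrals, sampling errors at different frequencies average out, which permits the weight $\sqrt T$.

Take the largest $T$ with $J(N,T)\ge K$, where $K$ is a large constant, and put $\eta=T^{-m-1/2}$. Our criterion is

$$Q(\Delta)=\sqrt N\inf_{a_1,a_2\in\mathcal A_\eta}\big\|e^{-iTx\Delta}\widehat\varphi_1(Tx)a_2(iTx)-\widehat\varphi_2(Tx)a_1(iTx)\big\|_\chi . \tag{2.3}$$

For fixed $\Delta$ this is a convex minimization problem. The estimator $\widehat\Delta$ is any measurable choice with $Q(\widehat\Delta)\le\inf Q+1$. For $0<\epsilon<1$, the confidence interval $I_\epsilon$ is the convex hull of

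$$\{\Delta: Q(\Delta)\le50B^{3/2}\epsilon^{-1/2}\}.$$

### 2.2 Incorporating covariates

Now consider an i.i.d. sample from (1.1), and suppose that $|\theta(w)-\theta(w')|\le B|w-w'|^\alpha$. Split the data into two halves. For $N\le n/2$, form the three samples as follows, breaking ties by index.

- Sample 0 consists of the $N$ nearest neighbors of $w_2$ in the first half.
- Samples 1 and 2 consist of the $N$ nearest neighbors of $w_1$ and of $w_2$ in the second half.

Let $b_N$ be the largest of the distances involved. Call $(N,T)$ *admissible* if

$$J(N,T)\ge K\qquad\text{and}\qquad 2Bb_N^\alpha\le T^{-m-1/2}. \tag{2.4}$$

Select the admissible pair with the largest $T$, and then the smallest $N$. Define $\widehat\Delta$ and $I_\epsilon$ from (2.3) with this pair. If no pair is admissible, set $\widehat\Delta=0$ and $I_\epsilon=\mathbb R$.

Under the second condition in (2.4), the representation (2.1) holds for the conditional mean $\varphi_j$ of $\widehat\varphi_j$ given all the inputs. To see this, take $\theta_j=\theta(w_j)+\eta/2$ for $j=1,2$, and note that $\theta_j-\theta(W_i)\in[0,\eta]$ throughout sample $j$.

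For model (1.2) we use a simpler procedure. Compute $\widehat\varphi_j$ from the $\lfloor\sqrt n\rfloor$ nearest neighbors of $w_j$. Then minimize, to within $1/n$,

$$\Big(\int_{\mathbb R}\big|e^{-it\Delta-v_2t^2/2}\widehat\varphi_1(t)a_2(it)-e^{-v_1t^2/2}\widehat\varphi_2(t)a_1(it)\big|^2e^{-t^2}dt\Big)^{1/2} \tag{2.5}$$

over $|\Delta|\le2B$, $v_1,v_2\in[0,B]$ and $a_1,a_2\in\mathcal A_0$. Denote the resulting values by $\check\Delta,\check v_1,\check v_2$.

## 3 Asymptotic results

We begin with identification, which requires neither a density nor any smoothness.

**Theorem 3.1** *Consider two specifications, the second marked by tildes, that give the same law of $Y$ given $W=w$ for every $w$ in a set $\mathcal W$. Assume that in both, $U\ge0$ and zero belongs to the support of $U$ given $W=w$, for every $w\in\mathcal W$.*

*a) In model (1.2), with arbitrary laws of $V$ and $\widetilde V$, the functions $\widetilde\theta-\theta$ and $\widetilde\sigma^2-\sigma^2$ are constant on $\mathcal W$. This includes model (1.1) with $V$ independent of $(W,U)$.*

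*b) Consider instead the model $Y=\theta(W)-U+\sigma(W)V$, with $\sigma>0$ and $V$ independent of $(W,U)$. Assume that $V$ is not bounded above, and that the conditional mean inefficiencies are finite in both specifications. Then $\widetilde\sigma=c_1\sigma$ and $\widetilde\theta=\theta+c_2\sigma$ on $\mathcal W$, for some constants $c_1,c_2$.*

**Remark 3.1** The additive constant is not identified, even if $EV=0$. Let $S$ be an independent variable that is zero or standard exponential, each with probability $1/2$. Then $(\theta,U+S,V)$ and $(\theta-\frac12,U,V-S+\frac12)$ generate the same data. Comparisons of mean inefficiency do not involve the constant. When the means exist,

$$E(U|W=w_1)-E(U|W=w_2)=\Delta_0-E(Y|W=w_1)+E(Y|W=w_2),$$

so these comparisons are identified under a).

For the rates we fix $w_1\ne w_2$ and make the following assumptions.

**(A1)** $V$ is independent of $(W,U)$. For every $w$, the density $f_w$ of $U$ given $W=w$ belongs to $\mathcal F$.

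**(A2)** For some $0<\alpha\le1$, $|\theta(w)-\theta(w')|\le B|w-w'|^\alpha$ for all $w,w'$.

**(A3)** For some $d\ge0$, $\Pr(|W-w_j|\le b)\ge b^d/B$ for $0<b\le1$ and $j=1,2$.

For continuous inputs $d$ is the dimension. The case $d=0$ is the comparison of two groups of firms. No continuity of $w\mapsto f_w$ is assumed.

Put $\lambda=d(2m+1)/(4\alpha)$. The noise law enters the rate through

$$T_n=\max\Big\{T\in\mathbb N:\ \int_{-T}^{T}\log_+\Big(\frac{\sqrt n\,|\psi(t)|}{T^{m+\lambda}}\Big)dt\ \ge\ 2KT\Big\}, \tag{3.1}$$

with $T_n=0$ if no positive integer qualifies.

**Theorem 3.2** *Assume (A1)–(A3) in model (1.1). There are constants $K_0$ and $C$, depending only on $m,B,\alpha,d$, such that the following holds for $K\ge K_0$ and $0<\epsilon<1$.*

*a) For every $n\ge2$ and every noise law, $\Pr(\Delta_0\in I_\epsilon)\ge1-\epsilon$.*

*b) With $|I_\epsilon|$ denoting the length of $I_\epsilon$,*

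$$\limsup_{n\to\infty}\ \sup\ \Pr\Big(|\widehat\Delta-\Delta_0|+|I_\epsilon|>C\epsilon^{-1/2}\,T_n^{-(m+1/2)}\Big)\le\epsilon .$$

*The supremum is over all specifications that satisfy (A1)–(A3) and $T_n\ge(\log n)^{3/4}$.*

Every fixed noise law satisfies the last condition for large $n$, as the proof of the next result shows.

**Corollary 3.3** *Under the assumptions of Theorem 3.2, fix the noise law. Then $|\widehat\Delta-\Delta_0|+|I_\epsilon|=O_P(r_n)$, uniformly over the other components of the model, in the following cases.*

*a) For every noise law, $r_n=(\log n)^{-(m+1/2)}$.*

*b) If $|\psi(t)|\ge c\exp(-C|t|^\gamma)$ with $c,C,\gamma>0$, then $r_n=(\log n)^{-(1+1/\gamma)(m+1/2)}$.*

*c) If $|\psi(t)|\ge c(1+|t|)^{-\gamma}$ with $c>0$ and $\gamma\ge0$, then*

$$r_n=n^{-(2m+1)/\{4(m+\gamma+\lambda)\}}.$$

*In c) it is enough that $\int_{-1}^1\log|\psi(Tx)|\,dx\ge-2\gamma\log T-C$ for all $T\ge1$.*

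The next theorem gives matching lower bounds, even for estimators that know the noise law.

**Theorem 3.4** *Fix a law of $W$ with $\Pr(|W-w_1|\le b)\le Bb^d$ for $0<b\le1$. Fix a noise law of one of the following types.*

*a) $\psi$ has compact support, and $V$ has a finite absolute moment of some positive order.*

*b) $|\psi(t)|\le C\exp(-c|t|^\gamma)$ with $c,\gamma>0$, and $V$ has a finite absolute moment of some positive order.*

*c) $|\psi(t)|\le C(1+|t|)^{-\gamma}$ with $\gamma>1/2$, and $V$ has a positive density $q$. Outside a bounded interval, $q$ has continuous derivatives with $|q^{(j)}|\le Cq$ for $j\le\lceil\gamma+1/2\rceil$.*

*Let $r_n$ be as in the corresponding part of Corollary 3.3. Then, for some $c'>0$,*

$$\liminf_{n\to\infty}\ \inf_{\overline\Delta}\ \sup\ \Pr\big(|\overline\Delta-\Delta_0|\ge c'r_n\big)\ge\tfrac14 .$$

*The infimum is over all estimators, and the supremum is over all $\theta$ and $(f_w)$ satisfying (A1) and (A2).*

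Finally, we allow a heteroscedastic normal component in the noise.

**Theorem 3.5** *Assume (A1)–(A3) in model (1.2). Assume also that $|\theta|\le B$, that $\sigma^2\le B$, and that $\sigma^2$ satisfies the Hölder condition in (A2). Then*

$$\check\Delta-\Delta_0=O_P\big(S_n^{-(m+1/2)}\big),\qquad \check v_1-\check v_2-\{\sigma^2(w_1)-\sigma^2(w_2)\}=O_P\big(S_n^{-(m+3/2)}\big).$$

*Here $S_n=\log n$ for every law of $V$, and $S_n=(\log n)^{3/2}$ if $|\psi(t)|\ge c\exp(-Ct^2)$ for some $c,C>0$.*

**Remark 3.2** If $\psi$ is known, we may replace $\widehat\varphi_2$ in (2.5) by $\psi(t)/(1+it)$. This is the exact characteristic function of a fictitious group with $\theta=\sigma=0$ and standard exponential inefficiency. The same proof then gives these rates for $\theta(w_1)$ and $\sigma^2(w_1)$ themselves. The model of KSV is the case $\psi\equiv1$.

## 4 Illustrations

Suppose that inefficiency is exponential with mean $\mu_j$ at $w_j$. A comparison of mean outputs estimates $\Delta_0-\mu_1+\mu_2$. On the other hand, whatever the noise,

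$$\frac{\varphi_1(t)}{\varphi_2(t)}=e^{it\Delta_0}\,\frac{1+i\mu_2t}{1+i\mu_1t}$$

near zero. When this ratio is continued to large real $s=it$, it grows or decays exponentially at the rate $\Delta_0$. The proof of Theorem 3.1 rests on the fact that this remains true for arbitrary inefficiency laws.

Table 1 lists the rates of $\widehat\Delta$ for $m=2$, the number of derivatives assumed by KSV, and a Lipschitz frontier. The same estimator is used in every row.

**Table 1:** *Rates for $\Delta_0$ when $m=2$ and $\alpha=1$.*

| Noise | Two groups ($d=0$) | One input ($d=1$) | Matching lower bound |
|---|---|---|---|
| Any fixed law | $(\log n)^{-5/2}$ | $(\log n)^{-5/2}$ | for the laws in Theorem 3.4 a) |
| Normal | $(\log n)^{-15/4}$ | $(\log n)^{-15/4}$ | yes |
| Student, logistic | $(\log n)^{-5}$ | $(\log n)^{-5}$ | yes |
| Laplace | $n^{-5/16}$ | $n^{-5/21}$ | yes |
| Uniform | $n^{-5/12}$ | $n^{-5/17}$ | not claimed |

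The procedure adapts to the noise, but it takes $m$, $B$ and $\alpha$ as given. The constants in the proofs, including $K_0$, are very conservative, and we have not studied numerical performance.

## 5 Appendix

We use standard facts about Hardy spaces on a half-plane (Koosis, 1998). In particular, $H^2$ consists of the Laplace transforms of functions in $L^2(0,\infty)$. Multiplying by a bounded analytic function increases the $H^2$ norm by at most the supremum of its modulus. In Lemmas 5.1–5.3 and in the proof of Theorem 3.2, constants depend only on $m,B,\alpha,d$.

**Proof of Theorem 3.1.** a) Fix $w_1,w_2\in\mathcal W$. Write $\theta_j=\theta(w_j)$, $\sigma_j=\sigma(w_j)$ and $L_j(s)=E(e^{-sU}|W=w_j)$. For $s=it$ and $j=1,2$,

$$e^{s\theta_j+s^2\sigma_j^2/2}L_j(s)\psi(t)=e^{s\widetilde\theta_j+s^2\widetilde\sigma_j^2/2}\widetilde L_j(s)\widetilde\psi(t).$$

Cross-multiply these two equations and cancel $\psi\widetilde\psi$, which does not vanish near zero. On a segment of the imaginary axis we obtain

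$$e^{s(\theta_1+\widetilde\theta_2)+s^2(\sigma_1^2+\widetilde\sigma_2^2)/2}L_1(s)\widetilde L_2(s)=e^{s(\widetilde\theta_1+\theta_2)+s^2(\widetilde\sigma_1^2+\sigma_2^2)/2}\widetilde L_1(s)L_2(s).$$

Both sides are analytic in $\operatorname{Re}s>0$ and continuous up to the axis. By Schwarz reflection they agree in the whole half-plane.

For real $s>0$ and every $u>0$, we have $e^{-su}\Pr(U\le u|W=w_j)\le L_j(s)\le1$. Hence $\log L_j(s)=o(s)$ as $s\to\infty$, and likewise for $\widetilde L_j$. Taking logarithms and comparing the coefficients of $s^2$ and of $s$ proves a).

b) Fix $w_2$, and rescale $V$ and $\widetilde V$ so that $\sigma_2=\widetilde\sigma_2=1$. Let $x_j$ be the characteristic function of $\theta_j-U$ given $W=w_j$. Then $x_2\psi=\widetilde x_2\widetilde\psi$ and $x_1(t)\psi(\sigma_1t)=\widetilde x_1(t)\widetilde\psi(\widetilde\sigma_1t)$. Therefore, for all $t$,

$$x_1(t)\,\widetilde x_2(\widetilde\sigma_1t)\,\psi(\sigma_1t)=\widetilde x_1(t)\,x_2(\widetilde\sigma_1t)\,\psi(\widetilde\sigma_1t). \tag{5.1}$$

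Suppose that $\sigma_1\ne\widetilde\sigma_1$. After rescaling $t$, (5.1) reads $\psi(t)x(t)=\psi(\varrho t)x^*(t)$ with $0<\varrho<1$. Here $x$ and $x^*$ are characteristic functions of integrable variables that are bounded above. Iteration gives

$$\psi(t)\prod_{k<l}x(\varrho^kt)=\psi(\varrho^lt)\prod_{k<l}x^*(\varrho^kt).$$

Let $l\to\infty$. Then $V+S$ has the law of $S^*$, where $S$ and $S^*$ are almost surely convergent series, $S$ is independent of $V$, and $S^*$ is bounded above. This forces $V$ to be bounded above, a contradiction.

So $\sigma_1=\widetilde\sigma_1$, and $\psi$ cancels from (5.1) near zero. The argument of a) now gives $\widetilde\theta_1-\theta_1=\sigma_1(\widetilde\theta_2-\theta_2)$. Since $w_1$ is arbitrary, b) follows. □

The upper bounds rest on three lemmas. Let $\mathbb D=\{z:\operatorname{Re}z>0,\ |z|<20\}$. For $h$ analytic in $\mathbb D$ and continuous on its closure, put

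$$\|h\|_*=\Big(\int_{-20}^{20}|h(ix)|^2dx\Big)^{1/2}+\int_{\rm arc}|h(z)|\,|dz|,\qquad M(h)=\max_{3\le z\le4}|h(z)|,$$

where the arc is the circular part of the boundary of $\mathbb D$. Cauchy's formula gives $M(h)\le C\|h\|_*$.

**Lemma 5.1** *Let $T\ge1$ and $\eta\le T^{-m-1/2}$. Every $p\in\mathcal A_\eta$ satisfies $|p|\le3B$, and*

$$\|p(T\cdot)-p^\infty\|_*+|p(T)-p^\infty|\le CT^{-1/2}$$

*for a number $p^\infty\in[1/B,B]$. If $P$ is a product of two members of $\mathcal A_\eta$, there are $P^\infty\in[B^{-2},B^2]$ and a polynomial $\Pi$ of degree less than $m$ such that*

$$\|P(T\cdot)-P^\infty\|_*\le CT^{-1/2},\qquad \|z^{m-1}P(Tz)-\Pi(z)\|_*\le CT^{1/2-m}.$$

**Proof.** For $p\in\mathcal A_0$, integration by parts gives

$$p(s)=f(0)+\int_0^\infty e^{-su}(f+f')(u)\,du.$$

Hence $|p|\le3B$, and this bound extends to $\mathcal A_\eta$. Setting all shifts $D$ equal to zero changes $p(Tz)$ by at most $C\eta T\le CT^{1/2-m}$ on $\overline{\mathbb D}$. We may therefore assume that $\eta=0$.

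For $r\in H^2$, Plancherel's theorem and the bound $|r(s)|\le C\|r\|_{H^2}(\operatorname{Re}s)^{-1/2}$ give

$$\|r(T\cdot)\|_*+|r(T)|\le CT^{-1/2}\|r\|_{H^2}. \tag{5.2}$$

This proves the assertions about $p^\infty=f(0)$ and $P^\infty$.

For $k<m$, repeated integration by parts writes $s^kp(s)$ as a polynomial of degree at most $k$ plus a member of $H^2$. The $H^2$ norm is at most $C$. So are the coefficients, because $|f^{(j)}(0)|^2\le2\|f^{(j)}\|_2\|f^{(j+1)}\|_2$ for $j<m$.

Let $P=p\widetilde p$. Apply this decomposition first to $s^{m-1}p$, and then to each resulting term $s^k\widetilde p$. Since $\widetilde p$ is bounded, $s^{m-1}P(s)$ is a polynomial of degree less than $m$ plus a function $r$ with $\|r\|_{H^2}\le C$. Substitute $s=Tz$, divide by $T^{m-1}$, and use (5.2). □

The second lemma says that a shift cannot be hidden by changing the inefficiency densities.

**Lemma 5.2** *Let $P_1,P_2$ be products as in Lemma 5.1, and let*

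$$h(z)=z^{m-1}\big\{e^{-\kappa_1z+\kappa_2z^2}P_1(Tz)-P_2(Tz)\big\}.$$

*Suppose that either $\kappa_1,\kappa_2\in[-1,1]$, or $\kappa_1\ge1$ and $\kappa_2=0$. There are constants $T_0,C_1$ such that, for $T\ge T_0$,*

$$\|h\|_*+\min(1,|\kappa_1|+|\kappa_2|)\le C_1\{M(h)+T^{1/2-m}\}.$$

**Proof.** In the first case put $\kappa=|\kappa_1|+|\kappa_2|$ and $g(z)=z^{m-1}(e^{-\kappa_1z+\kappa_2z^2}-1)$. Then $|g|\le C\kappa$ on $\overline{\mathbb D}$. By Lemma 5.1, $h=h_0+h_1$ with

$$h_0=P_1^\infty g+\Pi,\qquad \deg\Pi<m,\qquad \|h_1\|_*\le C(\kappa T^{-1/2}+T^{1/2-m}).$$

The functions $g/\kappa$ with $\kappa>0$ have compact closure in $C[3,4]$. The only additional points of the closure are the functions $-uz^m+vz^{m+1}$ with $|u|+|v|=1$. Every member of the closure is a nonzero entire function vanishing to order at least $m$ at zero. The closure is therefore at a positive distance from the polynomials of degree less than $m$.

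It follows that $\kappa\le CM(h_0)$, and then that $M(\Pi)\le CM(h_0)$. By equivalence of norms on these polynomials, $\|h_0\|_*\le CM(h_0)$. Thus

$$\|h\|_*+\kappa\le C\{M(h)+\kappa T^{-1/2}+T^{1/2-m}\},$$

and the middle term on the right can be absorbed for large $T$.

In the second case $\|h\|_*\le C$. The function $g(z)=P_2^\infty-e^{-\kappa_1z}P_1^\infty$ satisfies

$$g(4)-e^{-\kappa_1}g(3)=P_2^\infty(1-e^{-\kappa_1})\ge1/(2B^2).$$

Lemma 5.1 then gives $M(h)\ge c-CT^{-1/2}$, which proves the claim. □

The third lemma transfers information from part of the imaginary axis to the real axis.

**Lemma 5.3** *Let $\ell\ge0$ be bounded and measurable on $[-1,1]$. Put $J=\int\ell$ and $G(z)=\exp\{\pi^{-1}\int\ell(x)(z-ix)^{-1}dx\}$. Then, for an absolute constant $C_2$,*

$$M(h)\le C_2e^{-J/20}\|h\|_*+\max_{3\le z\le4}\Big|\int_{\{\ell>0\}}\frac{h(ix)G(ix)}{z-ix}\,dx\Big|.$$

**Proof.** The function $\log|G|$ is the Poisson integral of $\ell$. Hence $G$ is bounded, and $|G(ix)|=1$ almost everywhere outside $\{\ell>0\}$. For $3\le z\le4$ and $|x|\le1$ we have $z/(z^2+x^2)\ge4/17$, so $|G(z)|\ge e^{J/14}$. On the arc, $|G|\le e^{J/(19\pi)}$.

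Apply Cauchy's formula to $hG$ on the boundary of $\mathbb D$. This is justified by moving the diameter slightly to the right and using dominated convergence. Then divide by $G(z)$, and note that $1/14-1/(19\pi)>1/20$. □

**Proof of Theorem 3.2.**

*Step 1: coverage.* Condition on all the inputs and on the first half of the data. This fixes $N$, $T$ and $\chi$. If no pair is admissible, coverage is trivial.

For $j=1,2$ put $e_j(x)=(\widehat\varphi_j-\varphi_j)(Tx)$. The observations in sample $j$ are conditionally independent, with densities bounded by $B$. Hence $E\|e_j\|^2\le2/N$, and Plancherel's theorem gives

$$E\Big|\int_{-1}^1e_jg\Big|^2\le\frac BN\int_{\mathbb R}\Big|\int_{-1}^1e^{iTxy}g(x)dx\Big|^2dy=\frac{2\pi B\|g\|^2}{NT}.$$

For any fixed $g$ with $|g|\le1$, Minkowski's inequality now yields

$$\big(N\,E\|ge_j\|_\chi^2\big)^{1/2}\le\sqrt2+4\sqrt{\pi B}\le8.1\sqrt B. \tag{5.3}$$

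Take $a_j=p_j$ in (2.3), and use (2.2) and $|p_j|\le3B$. This gives $\{EQ(\Delta_0)^2\}^{1/2}\le50B^{3/2}$. Markov's inequality proves a).

From now on $T_n\ge(\log n)^{3/4}$. All asymptotic statements below are uniform over the specifications in b).

*Step 2: the selected $T$ is at least $T_n$.* For any pair $(N,T)$, let $\Gamma_0(x)=\sqrt N\,T^{1-m}\varphi_0(Tx)$ be the conditional mean of $\Gamma(x)$ given the inputs. Changing one observation changes $\|(\widehat\varphi_0-\varphi_0)(T\cdot)\|$ by at most $2\sqrt2/N$. The bounded differences inequality (McDiarmid, 1989) therefore gives

$$\Pr\big(T^{m-1}\|\Gamma-\Gamma_0\|>\sqrt2+y\big)\le e^{-y^2/4}.$$

Take $y=4\sqrt{\log n}$ and apply a union bound. Since $m\ge2$, with probability tending to one,

$$\|\Gamma-\Gamma_0\|\le5(\log n)^{-1/4}\quad\text{for all }N\le n/2\text{ and }(\log n)^{3/4}\le T\le n. \tag{5.4}$$

Both $T_n$ and every admissible $T$ are at most $n$.

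Now let $T=T_n$, $b=\{T^{-m-1/2}/(2B)\}^{1/\alpha}$ and $N=\lfloor nb^d/(4B)\rfloor$. Definition (3.1) implies $nT^{-2\lambda}\ge T^{2m}$. Hence $N\ge cnT^{-2\lambda}\to\infty$. By (A3) and Chebyshev's inequality, $b_N\le b$ with probability tending to one. On this event the second condition of (2.4) holds, and (2.1) gives

$$|\Gamma_0(x)|\ge c\sqrt n\,T^{-m-\lambda}|\psi(Tx)|\,|p_0(iTx)|.$$

By Lemma 5.1, $|p_0|\le3B$, and $p_0(T)\ge1/(2B)$ for large $n$. The Poisson–Jensen inequality

$$\log|p_0(T)|\le\frac1\pi\int_{\mathbb R}\frac{\log|p_0(iTx)|}{1+x^2}\,dx$$

then shows that $\int_{-1}^1\log_+(1/|p_0(iTx)|)\,dx\le C$.

The function $\log_+$ is 1-Lipschitz and satisfies $\log_+(uv)\ge\log_+u-\log_+(1/v)$. Together with (3.1) and (5.4), this gives $J(N,T)\ge2K-C$. If $K_0$ is large enough, the pair $(N,T_n)$ is admissible.

*Step 3: the population residual.* Let $(N,T)$ now be the selected pair. We work on the event that $T\ge T_n$ and (5.4) holds. Put $e_1^*(x)=e^{-iTx\Delta_0}e_1(x)$ and $y=C_3\epsilon^{-1/2}$. By Step 1, we can choose $C_3>50B^{3/2}$ so that, with conditional probability at least $1-\epsilon$,

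$$\sqrt N\big(\|e_1^*\|_\chi+\|e_2\|_\chi\big)\le y\qquad\text{and}\qquad Q(\Delta_0)+1<y. \tag{5.5}$$

It suffices to prove that, under (5.5), every $\Delta$ with $Q(\Delta)<y$ satisfies $|\Delta-\Delta_0|\le CyT^{-m-1/2}$.

Take such a $\Delta$, and put $\delta=\Delta_0-\Delta$ and $\kappa=\min(1,T|\delta|)$. Choose $a_1,a_2$ for which the residual $\widehat\rho$ inside the norm in (2.3) satisfies $\sqrt N\|\widehat\rho\|_\chi\le y$. Let $\rho$ be the same residual with $\varphi_j$ in place of $\widehat\varphi_j$. Then

$$\widehat\rho-\rho=a_2^\infty e_1^*-a_1^\infty e_2+\Big[\{e^{iTx\delta}a_2(iTx)-a_2^\infty\}e_1^*-\{a_1(iTx)-a_1^\infty\}e_2\Big].$$

By Lemma 5.1 and the Cauchy–Schwarz inequality, the square bracket has $L^1$ norm at most $C(\kappa+T^{-1/2})y/\sqrt N$. Its $L^2$ norm is at most $Cy/\sqrt N$. Consequently

$$\sqrt N\|\rho\|\le Cy,\qquad \sqrt N\sum_{k\ge0}2^{-k}\Big|\int_{-1}^1\rho\chi x^kdx\Big|\le Cy(\kappa+T^{-1/2}). \tag{5.6}$$

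*Step 4: conclusion.* Write $\delta_+=\max(\delta,0)$, and define

$$H(s)=e^{\delta s}p_1(s)a_2(s)-p_2(s)a_1(s),\qquad h(z)=z^{m-1}e^{-\delta_+Tz}H(Tz).$$

Up to sign, $h$ has the form in Lemma 5.2, with $\kappa_1=T|\delta|$ and $\kappa_2=0$. Because all three samples share the same noise, (2.1) gives

$$\varphi_0(Tx)H(iTx)=p_0(iTx)\rho(x).$$

On $\{|\Gamma|>1\}$ we have $G(ix)=\chi(x)\Gamma(x)$, and so

$$h(ix)G(ix)=\chi(x)h(ix)(\Gamma-\Gamma_0)(x)+\sqrt N\,T^{1-m}\chi(x)(ix)^{m-1}e^{-iTx\delta_+}p_0(iTx)\rho(x).$$

Insert this in Lemma 5.3, with $\ell=\log_+|\Gamma|$. By (5.4), the first term contributes $o(1)\|h\|_*$.

In the second term, replace $e^{-iTx\delta_+}p_0(iTx)$ by the constant $p_0^\infty$. By Lemma 5.1 and the first bound in (5.6), the error is at most $CyT^{1-m}(\kappa+T^{-1/2})$. For $3\le z\le4$, the coefficient of $x^k$ in the power series of $(ix)^{m-1}/(z-ix)$ has modulus at most $C3^{-k}$. The second bound in (5.6) therefore gives the same estimate for what remains.

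Combining this with Lemma 5.2, we obtain

$$\|h\|_*+\kappa\le C_1\{C_2e^{-K/20}+o(1)\}\|h\|_*+CyT^{1-m}\kappa+CyT^{1/2-m}.$$

Choose $K_0$ so that also $C_1C_2e^{-K_0/20}\le1/2$. For large $n$, the first two terms on the right are absorbed by the left side. Hence $\kappa\le CyT^{1/2-m}<1$, which gives $|\delta|\le CyT^{-m-1/2}$. □

**Proof of Corollary 3.3.** We have $|\psi|\ge n^{-1/8}$ on $[-R,R]$ for large $n$, where $R$ is a small positive constant in case a), and a small multiple of $(\log n)^{1/\gamma}$ in case b). For $T=\lfloor R\log n/(4K)\rfloor$, the integral in (3.1) is then at least $2R(\log n)/4\ge2KT$ for large $n$. Thus $T_n\ge cR\log n$.

In case c), the inequality $\log_+\ge\log$ shows that the integral is at least $T\{\log n-2(m+\lambda+\gamma)\log T-C\}$. Thus $T_n\ge cn^{1/\{2(m+\gamma+\lambda)\}}$. Theorem 3.2 b) gives the result in all three cases. □

**Proof of Theorem 3.4.** Constants may now depend on the noise law. We construct an inefficiency density that almost exactly offsets a shift of the frontier.

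Let $\Lambda_j$ be the Laguerre polynomials, orthonormal for the weight $e^{-x}$ on $(0,\infty)$. We use the following facts (Szegő, 1975), valid for $x\ge0$ and $|\omega|<1$:

$$|\Lambda_j(x)|\le e^{x/2},\qquad \Lambda_j'=-\sum_{i<j}\Lambda_i,\qquad (1-\omega)\sum_{j\ge0}\omega^j\Lambda_j(x)=e^{-x\omega/(1-\omega)}.$$

*The perturbation.* Take $R\ge2$ and an integer $k\ge1$. Put $T=Rk$ and $\delta_n=c_0T^{-m-1/2}$, where $c_0$ is small. Let $f^0(u)=e^{-u}1\{u\ge0\}$. For $0\le\delta\le\delta_n$ and $u\ge0$, define

$$\nu_0(u)=e^{\delta-u}1\{u<\delta\},\qquad \beta_j=\int\Lambda_j(Ru)\nu_0(u)\,du,$$

$$\nu_1(u)=\sum_{j<k}\beta_jRe^{-Ru}\Lambda_j(Ru),\qquad f^\delta=e^\delta f^0-\nu_1 .$$

Since $R\delta\le1$, we have $|\beta_j|\le C\delta$ for all $j$. Also $\int\nu_1=\beta_0=e^\delta-1$, so $\int f^\delta=1$.

Differentiation preserves the form of $\nu_1$, and multiplies the bound on its coefficients by at most $Rk=T$. The bound on $\Lambda_j$ and orthonormality therefore give

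$$|\nu_1(u)|\le C\delta Te^{-Ru/2},\qquad \|\nu_1^{(l)}\|_2\le C\delta T^{l+1/2},\qquad \|\nu_1'\|_1\le C\delta T^{3/2}.$$

For small $c_0$ it follows that $f^\delta\in\mathcal F$ and $f^\delta\ge f^0/2$.

Put $\nu=f^\delta-f^0(\cdot-\delta)=\nu_0-\nu_1$, so that $|\nu|\le Cf^0$. Let $\omega=it/(R+it)$. By the generating function, $\int e^{-itu}\nu_0(u)du=(1-\omega)\sum_{j\ge0}\beta_j\omega^j$. The transform of $\nu_1$ is the same series truncated to $j<k$. Hence

$$\Big|\int e^{-itu}\nu(u)\,du\Big|\le C\delta(|t|/R)^k\qquad(|t|\le R/2). \tag{5.7}$$

*The two hypotheses.* Under the first, $\theta\equiv0$ and $f_w=f^0$. Under the second,

$$\theta(w)=\delta(w):=(\delta_n-|w-w_1|^\alpha)_+,\qquad f_w=f^{\delta(w)}.$$

Both satisfy (A1) and (A2). For large $n$ their values of $\Delta_0$ differ by $\delta_n$.

Let $q$ denote the density of $-V$; the assumptions are unchanged by this reflection. Given $W=w$, and with $\delta=\delta(w)$, the variable $\delta-Y$ has density $f^0(\cdot-\delta)*q$ under the first hypothesis and $f^\delta*q$ under the second. The difference is $\nu*q$. By Le Cam's two-point argument, it suffices to make the total variation distance between the two samples at most $1/2$, with $\delta_n\asymp r_n$.

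*Cases a) and b).* Let $A$ be a large constant and $k=\lceil A\log n\rceil$. Take $R=A$ in case a) and $R=A(\log n)^{1/\gamma}$ in case b). Then $\delta_n\asymp r_n$. By (5.7),

$$\|\nu*q\|_2^2\le CR4^{-k}+C\int_{|t|>R/2}|\psi(t)|^2dt .$$

For large $A$ this is smaller than any prescribed negative power of $n$. Moreover, for $x>0$,

$$\|\nu*q\|_1\le\sqrt{2x}\,\|\nu*q\|_2+C\{e^{-x/2}+\Pr(|V|>x/2)\}.$$

Take $x$ to be a large power of $n$, and then choose $A$. This gives $\|\nu*q\|_1=O(n^{-2})$, so the total variation distance between the samples tends to zero.

*Case c).* Take $k=\lceil\gamma+1/2\rceil$, $T=n^{1/\{2(m+\gamma+\lambda)\}}$ and $R=T/k$. Again $\delta_n\asymp r_n$. Since $k$ is fixed, $\|\nu\|_1\le C\delta$. With (5.7) and $\gamma>1/2$, this gives $\|\nu*q\|_2^2\le C\delta^2R^{1-2\gamma}$. We claim that, with $g=f^0*q$,

$$\int\frac{(\nu*q)^2}{g}\le C\delta^2R^{1-2\gamma}. \tag{5.8}$$

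The function $g$ is bounded away from zero on compact sets, and $g(y)\ge ce^{-y}$ for $y\ge0$. Using a smooth cutoff, write $q=q_1+q_2$, where $q_1$ is supported in some $[-x_0,x_0]$ and $|q_2^{(j)}|\le Cq$ for $j\le k$. The $L^2$ bound controls the part of (5.8) over $|y|\le x_0+1$.

The function $\nu*q_1$ vanishes for $y<-x_0$. For $y>x_0+1$ it is bounded in modulus by $C\delta Re^{-R(y-x_0)/2}$. Its contribution outside $[-x_0-1,x_0+1]$ is thus at most $C\delta^2R^2e^{-R}$.

By (5.7), the moments of $\nu$ of order less than $k$ vanish. Its $k$-fold primitive

$$F(u)=\frac{(-1)^k}{(k-1)!}\int_u^\infty(x-u)^{k-1}\nu(x)\,dx$$

therefore vanishes for $u<0$. The bound on $\nu_1$ and the inequality $\delta\le1/R$ give $|F|\le C\delta R^{1-k}f^0$. Hence

$$|\nu*q_2|=|F*q_2^{(k)}|\le C\delta R^{1/2-\gamma}g.$$

This proves (5.8).

Since $f^\delta*q\ge g/2$, the conditional $\chi^2$ divergence of the first hypothesis from the second is at most $C\delta_n^2R^{1-2\gamma}$. It is zero unless $\delta(W)>0$, an event of probability at most $BT^{-2\lambda}$. The Kullback–Leibler divergence between the samples is therefore at most

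$$Cc_0^2\,nT^{-2\lambda}T^{-2m-1}T^{1-2\gamma}=Cc_0^2.$$

For small $c_0$, Pinsker's inequality completes the proof. □

**Proof of Theorem 3.5.** Let $p_j\in\mathcal A_0$ correspond to the average of the densities $f_{W_i}$ over the neighbors of $w_j$. Put

$$\varphi_j(t)=e^{it\theta(w_j)-\sigma^2(w_j)t^2/2}\,\psi(t)\,\frac{p_j(it)}{1+it}.$$

By (A3), with probability tending to one all these neighbors lie within distance $b=n^{-1/(2d+2)}$ of $w_j$. The conditional mean of $\widehat\varphi_j(t)$ then differs from $\varphi_j(t)$ by at most $Bb^\alpha(|t|+t^2)$. Its conditional variance is at most $1/\lfloor\sqrt n\rfloor$.

Fix $\mu>0$ with $3\mu<\min\{1/4,\alpha/(2d+2)\}$. In the weighted norm of (2.5), $\widehat\varphi_j-\varphi_j$ is $o_P(n^{-3\mu})$. The population version of (2.5) vanishes at the true parameters. It is therefore $o_P(n^{-3\mu})$ at the fitted ones.

With $a_1,a_2$ the fitted functions, set

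$$\delta=\Delta_0-\check\Delta,\qquad v=\tfrac12\{\sigma^2(w_1)-\sigma^2(w_2)-\check v_1+\check v_2\},$$

$$H(s)=e^{\delta s+vs^2}p_1(s)a_2(s)-p_2(s)a_1(s).$$

Then $|\delta|\le4B$ and $|v|\le B$. The population residual has modulus at least $|\psi(t)|e^{-Bt^2}|H(it)|/|1+it|$. Hence, with probability tending to one,

$$\int_{-R}^R|H(it)|^2dt\le n^{-4\mu}. \tag{5.9}$$

Here $R$ is a small positive constant in general, and a small multiple of $\sqrt{\log n}$ if $|\psi(t)|\ge ce^{-Ct^2}$. In both cases $R\log n\asymp S_n$.

The rest of the argument is deterministic. It suffices to prove the rates along every sequence of functions $H$ of the above form that satisfies (5.9). For $T\ge1$, apply Lemma 5.3 to $h(z)=z^{m-1}H(Tz)$, with $\ell=\mu\log n$ on $\{|x|\le\min(1,R/T)\}$ and $\ell=0$ elsewhere. By (5.9),

$$M(h)\le C_2\exp\{-\mu\min(1,R/T)(\log n)/10\}\,\|h\|_*+Cn^{-\mu}. \tag{5.10}$$

First keep $T$ fixed. Then $\|h\|_*$ is bounded, so (5.10) shows that $H(s)\to0$ for every real $s\ge3$. By Lemma 5.1, $p_1a_2$ and $p_2a_1$ lie between positive constants for large real $s$. Any limit point $(\delta^*,v^*)$ of $(\delta,v)$ must therefore keep $\delta^*s+v^*s^2$ bounded as $s\to\infty$. Hence $(\delta,v)\to0$.

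Now take

$$T=\min\{c_1R\log n,\ (|\delta|+|v|^{1/2})^{-1}\},$$

which tends to infinity. If $c_1$ is small and $n$ is large, the coefficient of $\|h\|_*$ in (5.10) is at most $1/(2C_1)$. Also $n^{-\mu}\le T^{1/2-m}$ for large $n$. Lemma 5.2, with $\kappa_1=-T\delta$ and $\kappa_2=T^2v$, then gives

$$T|\delta|+T^2|v|\le CT^{1/2-m}\to0.$$

This rules out $T=(|\delta|+|v|^{1/2})^{-1}$ for large $n$. So $T=c_1R\log n\asymp S_n$, and the last display gives both rates. □
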